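# The Cost of Orientation in Graphon based Graph Distances: Algorithm and Minimax Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

Networks on different vertex sets can be compared by ordering the nodes of each network separately and then comparing histograms of the adjacency matrices. Existing guarantees order the nodes by degree and require a graphon with a monotone degree function. Monotone degrees supply both an order of the latent positions and a direction in which to read it. We ask what the direction is worth. We study Lipschitz graphons with separated rows, a larger class in which the latent order is determined only up to reversal. For graphs with $n$ nodes, we show that the minimax mean squared error for estimating the distance between canonical representatives is of exact order $(\log n)^{1/3}n^{-2/3}$, compared with $O(\log n/n)$ for monotone degrees. A cubic time algorithm attains this rate. It arranges the nodes on a circle, and cuts the circle at an angle computed from the graph and a shared random seed. The lower bound holds for every choice of representatives and every estimator. Representatives that keep the latent order, in either direction, cannot do better than $n^{-1/2}$.

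## 1 Introduction

Many tasks on network-valued data become routine once every graph has been turned into a vector of fixed length. Sabanayagam, Vankadara and Ghoshdastidar (2022) obtain such a vector by sorting the nodes by degree and averaging the adjacency matrix over blocks. They use the Euclidean distance between these histograms for clustering and testing. Each graph is processed on its own, so no pair of graphs has to be matched.

The guarantees for this approach rest on the canonical representative of Bickel and Chen (2009), in which the degree function increases. If the degree function has slope bounded away from zero, the histogram estimates this representative with mean squared error $O(\log n/n)$ (Chan and Airoldi, 2014; see also Borgs et al., 2021). The condition is restrictive. It fails for $|x-y|$, one of the four test graphons of Sabanayagam et al., and some graphons have no monotone representative at all (Janson, 2020). Sabanayagam et al. close by asking how far their assumptions are needed.

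Several lines of work go beyond degrees. Seriation methods recover the latent order up to the symmetries of the latent space (Janssen and Smith, 2022; Giraud et al., 2023), and rooted motif counts can identify latent positions (Sogan and Rebafka, 2026). A Lipschitz graphon can always be estimated up to relabelling with mean squared error $O(\log n/n)$ (Klopp et al., 2017). These results do not control whether two graphs, processed separately, end up with compatible labels. Random and measurable choices of a representative exist (Borgs et al., 2010; Orbanz and Szegedy, 2016), but come without estimation rates. For point clouds, Dym et al. (2024) show that continuous canonical forms often do not exist.

We study the case in which the latent order is identifiable and only its direction is not. The missing information is one bit, and for two given graphs one can try both values. We show that settling this bit for each graph separately has a polynomial cost, and we determine the cost up to constants. Throughout,

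$$\tau_n=(\log n)^{1/3}\,n^{-2/3}.$$

**Contribution and organisation.**

**1)** In Section 2, we give a cubic time ordering of the nodes whose histogram estimates a canonical representative with mean squared error $O(\tau_n)$. No condition is placed on the degrees.

**2)** In Section 3, we prove that no choice of representatives and no estimator improves on $\tau_n$, including the power of the logarithm. We also show that every representative that keeps the latent order is polynomially worse.

**3)** In Section 4, we derive guarantees for clustering and two-sample testing.

Section 5 discusses limitations, and the Appendix contains all proofs.

## 2 Graph Distance without Monotone Degrees

A graphon is a symmetric measurable function $w:[0,1]^2\to[0,1]$. To sample a graph $G$ with $N$ nodes, draw independent uniform $U_1,\dots,U_N\in[0,1]$, and join $i\neq j$ independently with probability $w(U_i,U_j)$. We write $\|\cdot\|$ for $L_2$-norms and $w^T(x,y)=w(Tx,Ty)$. Graphons $v,w$ are *equivalent* if $v^S=w^T$ almost everywhere for some measure-preserving maps $S,T$. The *reversal* of $w$ is $\bar w(x,y)=w(1-x,1-y)$.

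**Assumption 1 (Lipschitz).** $|w(x,y)-w(x',y)|\le L|x-x'|$ for all $x,x',y$.

**Assumption 2 (Separated rows).** $\|w(x,\cdot)-w(x',\cdot)\|\ge\lambda|x-x'|$ for all $x,x'$.

Let $\mathcal W=\mathcal W(L,\lambda)$ be the class of graphons satisfying both assumptions, where $\lambda>0$.

**Remark on the scope of Assumption 2.** The degree function $g(x)=\int w(x,y)\,dy$ satisfies $|g(x)-g(x')|\le\|w(x,\cdot)-w(x',\cdot)\|$. Hence the two-sided Lipschitz degree condition of Sabanayagam et al. implies Assumption 2. The graphon $|x-y|$ satisfies Assumption 2 with $\lambda=1/\sqrt3$. Among smooth graphons, separated rows are generic (Appendix A.1), whereas monotonicity of $g$ fails on an open set.

**Proposition 1 (Only the direction is lost).** *If $v,w\in\mathcal W$ are equivalent, then $v=w$ or $v=\bar w$.*

**Canonical forms.** Let $n$ be the size of the smallest graph to be compared. Let $\omega$ be a random seed, independent of the graphs and shared by all of them, as in replicable learning (Impagliazzo et al., 2022). A *canonical form* assigns to each $w\in\mathcal W$ an equivalent graphon $w^\omega$, measurable in $\omega$, such that $v^\omega=w^\omega$ almost surely whenever $v$ and $w$ are equivalent. It may depend on $n$. The *risk* of a canonical form together with an estimator $\hat d$ is

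$$\sup\ \mathbb E\Big(\hat d(G_1,G_2,\omega)-\|w_1^\omega-w_2^\omega\|\Big)^2. \tag{1}$$

The supremum is over $w_1,w_2\in\mathcal W$ and the sizes, both at least $n$, of independent graphs $G_1\sim w_1$ and $G_2\sim w_2$. Proposition 1 of Sabanayagam et al. bounds this same estimation error for the form with increasing degrees.

**Folding.** Let $\Lambda(x)=2\operatorname{dist}(x,\mathbb Z)$. For $\theta\in\mathbb R/\mathbb Z$, define

$$w_\theta(x,y)=w\big(\Lambda(x+\theta),\Lambda(y+\theta)\big).$$

This graphon runs through the latent interval and back, starting at a point set by $\theta$. The map $x\mapsto\Lambda(x+\theta)$ preserves Lebesgue measure, so $w_\theta$ is equivalent to $w$. Since $\Lambda(x+\frac12)=1-\Lambda(x)$ and $\Lambda$ is 2-Lipschitz,

$$w_{\theta+1/2}=(\bar w)_\theta,\qquad \|w_\theta-w_{\theta+1/2}\|=\|w-\bar w\|,\qquad \|w_\theta-w_{\theta'}\|\le4L|\theta-\theta'|. \tag{2}$$

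Thus a reversal can be carried out gradually, by a half turn. A similar device appears in the generalised incompressible flows of Brenier (1989).

**Choice of the angle.** Set $r=(\log n)^{1/3}n^{-1/6}\le1$. Let $\chi_{jl}$, $j,l\ge0$, be the orthonormal basis proportional to $\cos(\pi jx)\cos(\pi ly)$, and put $\mu_{jl}=(1+\pi^2r^2(j^2+l^2))^{-1/2}$. The seed consists of independent standard complex Gaussians $\omega_{jl}$. Define

$$Z(f)=\sum_{j+l\text{ odd}}\omega_{jl}\,\mu_{jl}\,\langle f,\chi_{jl}\rangle,\qquad \vartheta(z)=\frac1{2\pi}\arg\Big(z\sqrt{1-r^2/z^2}\Big).$$

We use the principal square root, and set $\vartheta=\frac14$ on the *slit* $[-r,r]\subset\mathbb C$. Then $Z(\bar f)=-Z(f)$. Off the slit, $\vartheta$ is continuous and $\vartheta(-z)=\vartheta(z)+\frac12$. Our canonical form is

$$w^\omega=w_{\vartheta(Z(w))}. \tag{3}$$

**Graph transformation.** We identify a matrix with its step function on $[0,1]^2$, and write $H_k$ for averaging over the cells of the regular $k\times k$ grid. Let $G$ have $N\ge n$ nodes, and put $t=N^{-1/3}$ and $k=\lceil N^{1/3}\rceil$.

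1. *Row distances.* Split the nodes into three groups of almost equal size. For each group $S$, let $\Pi_S$ project onto the $2k$ eigenvectors of $G_{SS}$ whose eigenvalues are largest in magnitude. For nodes $i\ne j$, take a group $S$ containing neither, and set $D_{ij}=|S|^{-1/2}\|\Pi_S(G_{iS}-G_{jS})\|_2$.
2. *Pilot order.* Link $i$ and $j$ if $D_{ij}\le(C_1+4L)t$, where $C_1=C_1(L)$ is given by Lemma 1. Let $s$ be a node farthest from node 1 in the link graph. Order the nodes by their number of hops from $s$, breaking ties by label.
3. *Angle.* Apply $H_k$ to the adjacency matrix in the pilot order. Let $B$ be the cosine series of the result, truncated to $j,l\le n$. Set $\hat\theta=\vartheta(Z(B))$.
4. *Fold.* For each $l$, move the node of pilot rank $l$ to the position $p\in\{1,\dots,N\}$ with the $l$-th smallest value of $\Lambda(p/N+\hat\theta)$. Apply $H_{n_0}$ to the reordered matrix, and call the result $A(G)$.

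If the link graph is disconnected, any pilot order is used.

**Proposed graph distance.** We set $d(G_1,G_2)=\|A(G_1)-A(G_2)\|$. When $n_0$ divides the graph sizes, this is the distance of Sabanayagam et al. with the degree order replaced by the order above.

**Theorem 1 (Upper bound).** *Equation (3) defines a canonical form. If $n^{1/3}\le n_0\le n^{2/3}$, then for every $w\in\mathcal W$ and every graph $G\sim w$ with $N\ge n$ nodes,*

$$\mathbb E\|A(G)-w^\omega\|^2\le C\tau_n .$$

*Consequently, the risk (1) of $d$ is at most $4C\tau_n$. Computing $A(G)$ takes $O(N^3)$ arithmetic operations.*

*Proof sketch.* The pilot order locates every node within $O(n^{-1/3})$. Its errors cancel to first order in $Z$, because a permutation moves equally many nodes in each direction across any point. Hence $Z(w)$ is estimated within $O(n^{-1/2})$. This error has two effects. Crossing the slit reverses the graphon, which costs $O(r/\sqrt n)$ on average. The rotation of $\vartheta$ around the ends of the slit costs $O(\log n/(nr^2))$. Our choice of $r$ balances the two terms. See Appendix A.2. □

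**Notation.** The constants $c,C>0$ depend only on $L$ and $\lambda$, and may change from line to line.

## 3 Lower Bounds

Call a canonical form *order-preserving* if $w^\omega\in\{w,\bar w\}$ always. Such a form is the target of any method that recovers the latent order and then picks a direction.

**Theorem 2 (Lower bound).** *Let $L\ge1$ and $\lambda\le1/6$, and let $n$ be sufficiently large. For every canonical form and every estimator, the risk (1) is at least*

- *(a) $c\,\tau_n$ in general;*
- *(b) $c\,n^{-1/2}$ if the form is order-preserving;*
- *(c) $c$ if the form does not depend on the seed.*

*Proof sketch.* We use a two-parameter family of analytic graphons in which reversal changes the sign of the parameter. We place the equivalence classes on a planar grid whose neighbouring points cannot be reliably distinguished. Any canonical form then assigns a line in $L_2[0,1]$ to each grid point. Either this field of lines jumps on many loops around the origin, or it contains a vortex. The two alternatives force the same two costs as in Theorem 1. See Appendix A.3. □

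Theorems 1 and 2(a) show that the minimax risk is of order $\tau_n$. The rate is not caused by the nonparametric size of $\mathcal W$, since two parameters suffice for the lower bound. Part (b) shows that an optimal representative must leave the latent order. Part (c) is a statistical counterpart of the obstructions of Dym et al. (2024).

The logarithmic vortex energy is classical in Ginzburg–Landau theory, and Lemma 8 is a discrete version of the arguments of Sandier (1998) and Jerrard (1999). A competition between vortices and lines of discontinuity also appears in Goldman et al. (2020).

## 4 Graph Clustering and Two-Sample Testing

Let $\delta_2(v,w)=\inf_{S,T}\|v^S-w^T\|$, over measure-preserving maps. The form (3) satisfies $\|v^\omega-w^\omega\|\ge\delta_2(v,w)$, and the histograms of all graphs lie in one Euclidean space. We keep the conditions of Theorem 1.

**Corollary 1 (Clustering).** *Consider $m$ graphs with at least $n$ nodes, drawn from $K$ graphons in $\mathcal W$ at pairwise $\delta_2$-distance at least $\phi$. Suppose that each graphon generates at least $\beta m$ graphs. Then any $\gamma$-approximate $K$-means solution for the histograms misclusters an expected fraction at most $C\gamma\tau_n/(\beta\phi^2)$.*

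No relation between $m$ and $n$ is needed.

**Corollary 2 (Testing).** *For $w_1,w_2\in\mathcal W$, consider testing equivalence against $\delta_2(w_1,w_2)\ge\phi$. The test that rejects when $d(G_1,G_2)\ge\phi/2$ has Type-I and Type-II errors at most $C\tau_n/\phi^2$.*

We do not claim that these two corollaries are optimal. Theorem 2 concerns comparison through a canonical form, and does not restrict procedures that align each pair of graphs.

## 5 Conclusion

The histogram distance does not need monotone degrees. For graphons with separated rows, it can be based on an ordering that is computable in cubic time and minimax optimal. Losing the direction supplied by the degrees raises the mean squared error from $O(\log n/n)$ to order $(\log n)^{1/3}n^{-2/3}$.

Our results concern dense graphs, and the optimal form is tuned to $n$ through $r$. The lower bounds apply to every larger class, but we have not determined the rate under Assumption 1 alone. Sparse graphs and circular latent spaces are natural next cases.

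## A Proofs of Theoretical Results

### A.1 Proposition 1 and genericity

**Proof of Proposition 1.** Equivalence gives a coupling $(X,Y)$ of two uniform variables such that $v(X,X')=w(Y,Y')$ almost surely, where $(X',Y')$ is an independent copy. By continuity, the identity holds at all pairs of points in the support of the coupling. Hence any two support points $(x,y)$ and $(x',y')$ satisfy

$$\|v(x,\cdot)-v(x',\cdot)\|=\|w(y,\cdot)-w(y',\cdot)\|.$$

By Assumptions 1 and 2, the support is the graph of a bi-Lipschitz bijection of $[0,1]$. This bijection is monotone and preserves measure, so it is $x\mapsto x$ or $x\mapsto1-x$. □

**Genericity.** Consider $C^2$ graphons with values in $(0,1)$, with the $C^1$ topology. Having separated rows for some $\lambda>0$ is clearly an open condition.

For density, let $V$ be a three-dimensional space of polynomials orthogonal to $y\mapsto y$. The projections onto $V$ of the quotients $(w(x,\cdot)-w(x',\cdot))/(x-x')$ extend to a Lipschitz map $[0,1]^2\to V$, whose image is compact and null. Choose a small $q\in V$ with $-q$ outside this image. Adding $xq(y)+q(x)y$ to $w$ shifts every projected quotient by $q$, so the new graphon has separated rows.

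### A.2 Theorem 1

The proof has four steps.

1. We bound the error of the pilot order (Lemmas 1 and 2).
2. We control the edge noise under data-dependent orderings (Lemma 3).
3. We show that $B$ is accurate in a weak norm (Lemma 4).
4. We bound the effect of the error in the angle (Lemma 5).

We may assume that $n$ is large. Write $P_{ij}=w(U_i,U_j)$ and $\Xi=G-P$. Let $b$ be the Kolmogorov distance between the empirical law of the $U_i$ and the uniform law.

Besides Hoeffding's inequality, we use three standard facts.

- $\mathbb P(b>u)\le2e^{-2Nu^2}$ (Massart, 1990). In particular, $\mathbb Eb^2\le1/N$.
- A symmetric $N\times N$ matrix whose entries on and above the diagonal are independent, centred and in $[-1,1]$ has spectral norm at most $C\sqrt N$ with probability at least $1-4e^{-N}$ (Vershynin, 2018, Corollary 4.4.8).
- The unit sphere in dimension $J$ has a $\frac12$-net of at most $5^J$ points.

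The next lemma is a row-wise form of the spectral rate of Xu (2018), with sample splitting as in McSherry (2001).

**Lemma 1 (Row distances).** *There is $C_1=C_1(L)$ such that, with probability at least $1-C/N$, we have $b\le t$ and*

$$\lambda|U_i-U_j|-C_1t\le D_{ij}\le L|U_i-U_j|+C_1t\qquad\text{for all }i\ne j.$$

**Proof of Lemma 1.** Constants in this proof depend only on $L$. Fix a group $S$, let $|\cdot|_S$ be the root mean square norm on $\mathbb R^S$, and write $\Pi=\Pi_S$. With probability at least $1-C/N$, the following hold:

- $b\le t$, and the same bound holds for the sample $(U_l)_{l\in S}$;
- $\|\Xi_{SS}\|_{\rm op}\le C\sqrt N$, the diagonal contributing at most 1;
- $|\Pi\,\Xi_{iS}|_S\le C\sqrt{k/N}\le Ct$ for all $i\notin S$.

For the last item, note that $\Xi_{iS}$ is independent of $\Pi$ given $U$. Hoeffding's inequality on a net of the range of $\Pi$ gives failure probability at most $e^{-k}$ for each $i$.

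Rounding the first argument of $w$ to a grid of $k$ points approximates $P_{SS}$ by a matrix of rank at most $k$, with Frobenius error at most $LN/k$. Hence the $(2k+1)$-th singular value of $P_{SS}$ is at most $LNk^{-3/2}\le L\sqrt N$. By Weyl's inequality,

$$\|(I-\Pi)P_{SS}\|_{\rm op}\le L\sqrt N+2\|\Xi_{SS}\|_{\rm op}\le C\sqrt N.$$

For $x\in[0,1]$, let $f_x=(w(x,U_l))_{l\in S}$ and $S_x=\{l\in S:|U_l-x|\le3t\}$. Then $|S_x|\ge t|S|$. The vector $f=P_{SS}\mathbf 1_{S_x}/|S_x|$ satisfies

$$|f-f_x|_S\le3Lt,\qquad |(I-\Pi)f|_S\le \frac{C\sqrt N}{\sqrt{|S_x|\,|S|}}\le Ct.$$

Therefore $|(I-\Pi)f_x|_S\le Ct$ for every $x$, and $D_{ij}$ is within $Ct$ of $|f_{U_i}-f_{U_j}|_S$.

The empirical quantile function of $(U_l)_{l\in S}$ is within $t$ of the identity. So $|f_x-f_{x'}|_S$ is within $2Lt$ of $\|w(x,\cdot)-w(x',\cdot)\|$. Assumptions 1 and 2 finish the proof. □

**Lemma 2 (Pilot order).** *On the event of Lemma 1, after replacing $(w,U)$ by $(\bar w,1-U)$ if necessary, the pilot rank of every node is within $C_2Nt$ of its rank in the increasing order of $U$.*

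**Proof of Lemma 2.** Pairs at latent distance at most $4t$ are linked. Linked pairs are at distance at most $\kappa t$, where $\kappa=(2C_1+4L)/\lambda$. Consecutive latent positions are at most $2t$ apart. Thus the hop distance $h$ satisfies

$$\frac{|U_i-U_j|}{\kappa t}\le h(i,j)\le1+\frac{|U_i-U_j|}{2t}. \tag{4}$$

Suppose that $U_i$ lies between $U_o$ and $U_j$. A shortest path from $o$ to $j$ visits a node within latent distance $\kappa t$ of $i$. By (4), $h(o,j)\ge h(o,i)+h(i,j)-\kappa-2$. Hence

$$h(o,j)>h(o,i)\quad\text{if also }|U_i-U_j|>\kappa't,\quad\text{where }\kappa'=\kappa(\kappa+2). \tag{5}$$

Reverse the model if necessary so that $U_s\le U_1$. Apply (5) with $o=1$, $i=s$, and $j$ the leftmost node. Since $s$ is farthest from node 1, we get $U_s\le(\kappa'+1)t$.

Now let $U_j-U_i>Ct$ with $C$ large. If $U_i\ge U_s$, then $h(s,j)>h(s,i)$ by (5). If $U_i<U_s$, the same conclusion follows from (4). So a node can be misordered only relative to nodes within distance $Ct$, and there are $O(Nt)$ of these. □

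**Lemma 3 (Edge noise).** *With probability at least $1-2e^{-N}$:*

- *(i) $\|H_{n_0}\Xi^\sigma\|\le Cn^{-1/3}$ for every ordering $\sigma$;*
- *(ii) $\|H_k\Xi^\sigma\|\le CN^{-1/2}$ for every ordering $\sigma$ whose ranks are all within $C_2Nt$ of the increasing order of $U$, or all within $C_2Nt$ of the decreasing order.*

**Proof of Lemma 3.** Condition on $U$. The diagonal of $\Xi$ contributes at most $N^{-1/2}$, so we discard it. For fixed $\sigma$ and $\|\psi\|=1$, Hoeffding's inequality gives $\mathbb P(\langle\Xi^\sigma,\psi\rangle>u)\le e^{-N^2u^2}$. Take a net in the range of $H_{k'}$, and a union bound over any $e^J$ fixed orderings. With probability at least $1-e^{-N}$, all of these orderings satisfy

$$\|H_{k'}\Xi^\sigma\|\le C\sqrt{k'^2+J+N}\,/N.$$

For (i), take $k'=n_0$ and $J=N\log N$.

For (ii), put two positions in the same class if their intervals lie inside the same one of the $k$ grid intervals. A position that straddles a boundary forms its own class. The function $H_k\Xi^\sigma$ depends only on the class assigned to each node. Since $k\le2/t$, each node has at most $C$ possible classes. We may therefore take $J=CN$. □

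Define the Hilbert norm $\|f\|_*^2=\sum_{j,l}\mu_{jl}^2\langle f,\chi_{jl}\rangle^2$. Then $\|f\|_*\le\|f\|$, and

$$\|f\|_*=\sup\big\{\langle f,\psi\rangle:\ \|\psi\|^2+r^2\|\nabla\psi\|^2\le1\big\}, \tag{6}$$

where $\psi$ may range over finite cosine sums or over all Lipschitz functions.

**Lemma 4 (Weak accuracy).** *On the events of Lemmas 1 and 3, with the direction chosen in Lemma 2, $\|B-w\|_*\le C(n^{-1/2}+b)$.*

**Proof of Lemma 4.** The truncation in Step 3 changes the histogram by at most $1/(\pi rn)\le n^{-1/2}$ in $\|\cdot\|_*$, so we ignore it.

Let $\sigma$ be the pilot order. Let $T$ be the measure-preserving bijection that translates the interval of each node in the pilot order to its interval in the true order. Then $|Tx-x|\le C_2t$. Moreover $P^\sigma=w^T+R$ with $|R|\le2L(b+1/N)$. Hence

$$H_kG^\sigma-w=H_k\Xi^\sigma+H_kR+(w^T-w)-(I-H_k)w^T.$$

The first two terms have norm at most $C(n^{-1/2}+b)$. We test the other two against a cosine sum $\psi$ as in (6).

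We have $\|(I-H_k)w^T\|\le Ct$. Poincaré's inequality on each cell gives $\|(I-H_k)\psi\|\le Ct\|\nabla\psi\|$. So the last term contributes at most $Ct^2/r$.

For the third term, let $f$ be $L$-Lipschitz on $[0,1]$. Then

$$F(u):=\int_0^u\big(f(Tx)-f(x)\big)\,dx=\int_{T[0,u]\setminus[0,u]}f\ -\int_{[0,u]\setminus T[0,u]}f .$$

The two sets have equal measure, at most $C_2t$, and lie within $C_2t$ of $u$. Thus $|F|\le Ct^2$, and $F(0)=F(1)=0$. Write

$$w^T-w=\big[w(Tx,Ty)-w(x,Ty)\big]+\big[w(x,Ty)-w(x,y)\big].$$

Integrate by parts in $x$ for the first bracket, and in $y$ for the second. This gives $|\langle w^T-w,\psi\rangle|\le Ct^2\|\nabla\psi\|\le Ct^2/r$. Finally, $t^2/r\le n^{-1/2}$. □

**Lemma 5 (Error of the angle).** *Let $w\in\mathcal W$ and $\eta>0$, and let $f$ be a fixed function with $\|f-w\|_*\le\eta$. Then*

$$\mathbb E\big\|w_{\vartheta(Z(f))}-w_{\vartheta(Z(w))}\big\|^2\le C\Big(r\eta+\frac{\eta^2}{r^2}\log\big(2+r/\eta\big)\Big).$$

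**Proof of Lemma 5.** Let $a=(w-\bar w)/2$ and $\rho=\|a\|_*$. Taking $\psi$ proportional to $a$ in (6) gives $\|a\|^2\le\rho(\|a\|+\sqrt2Lr)$. Hence

$$\|a\|^2\le C(\rho^2+r\rho). \tag{7}$$

Put $z=Z(w)=Z(a)$ and $\hat z=Z(f)$. Decompose $(f-\bar f)/2-a$ into a multiple of $a$ and a part orthogonal to $a$ for $\|\cdot\|_*$. This yields

$$z=\rho\xi,\qquad \hat z=(1+\nu)z+\rho'\xi',\qquad |\nu|\rho\le\eta,\qquad0\le\rho'\le\eta,$$

where $\nu$ is real and $\xi,\xi'$ are independent standard complex Gaussians.

Let $\mathcal X$ be the event that the segment $[z,\hat z]$ meets the slit, and set $\alpha_\pm=\min\{1,|\hat z-z|/|z\mp r|\}$. For $\zeta\ne\pm r$, we have $4\pi\vartheta(\zeta)=\arg(\zeta-r)+\arg(\zeta+r)$ modulo $2\pi$. So $\vartheta(\hat z)-\vartheta(z)$ is at most $C(\alpha_++\alpha_-)$ in absolute value modulo $\frac12$. Outside $\mathcal X$, continuity along the segment gives the same bound modulo 1. By (2),

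$$\|w_{\vartheta(\hat z)}-w_{\vartheta(z)}\|\le C(\alpha_++\alpha_-)+2\|a\|\,\mathbf 1_{\mathcal X}.$$

*Rotation.* We have

$$\mathbb E[\alpha_+^2\mid\xi]\le(1+|\xi|^2)\min\{1,\eta^2/|z-r|^2\}.$$

The event $|z-r|\ge r/2$ therefore contributes at most $C\eta^2/r^2$. Its complement is empty if $\rho=0$. If $\rho>0$, the density of $z$ at $\zeta$, multiplied by $1+|\zeta|^2/\rho^2$, is at most $C/|\zeta|^2$ uniformly in $\rho$. So the complement contributes at most

$$\frac C{r^2}\int_{u\in\mathbb C,\ |u|<r/2}\min\{1,\eta^2/|u|^2\}\,du\le\frac{C\eta^2}{r^2}\log(2+r/\eta).$$

The same bound holds for $\alpha_-$.

*Crossing.* If $\rho\le2\eta$, then (7) gives $\|a\|^2\le C(\eta^2+r\eta)$. Otherwise $|\nu|\le\frac12$, and on $\mathcal X$ we have

$$|\operatorname{Im}z|\le2\eta|\xi'|,\qquad|\operatorname{Re}z|\le2(r+\eta|\xi'|).$$

The first inequality gives $\mathbb P(\mathcal X)\le C\eta/\rho$. The two together give $\mathbb P(\mathcal X)\le C\eta(r+\eta)/\rho^2$. By (7), in both cases $\|a\|^2\,\mathbb P(\mathcal X)\le C(r\eta+\eta^2)$. Since $r\le1$, the lemma follows. □

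**Proof of Theorem 1.** If $w\ne\bar w$, then $Z(w)$ is a nondegenerate complex Gaussian and almost surely avoids the slit. Hence $\vartheta(Z(\bar w))=\vartheta(Z(w))+\frac12$, and (2) gives $\bar w^\omega=w^\omega$. If $w=\bar w$, this identity is trivial. By Proposition 1, (3) is a canonical form.

Work on the events of Lemmas 1 and 3, whose complement contributes at most $C/n$. Choose the direction as in Lemma 2. This choice is independent of $\omega$, and changes neither $P$ nor $w^\omega$.

The points $p/N+\hat\theta$ are equally spaced on the circle. So the $l$-th smallest value of $\Lambda(p/N+\hat\theta)$ is within $2/N$ of $l/N$. By Lemma 2, the node placed at position $p$ has latent position within $Ct$ of $\Lambda(p/N+\hat\theta)$. Thus $P$, in the final order, is uniformly within $Ct$ of $w_{\hat\theta}$. The graphon $w_{\hat\theta}$ is $2L$-Lipschitz in each variable. With Lemma 3(i), we obtain

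$$\|A(G)-w_{\hat\theta}\|\le C(t+1/n_0+n^{-1/3})\le Cn^{-1/3}.$$

Now condition on $(G,U)$, and apply Lemma 5 with $f=B$ and $\eta=C(n^{-1/2}+b)$ from Lemma 4. Since $\mathbb E\eta^2\le C/n$ and $\log(2+r/\eta)\le C\log n$,

$$\mathbb E\|A(G)-w^\omega\|^2\le C\Big(n^{-2/3}+\frac r{\sqrt n}+\frac{\log n}{nr^2}\Big)\le C\tau_n.$$

The bound on the risk follows from the triangle inequality. The three eigendecompositions dominate the running time. □

### A.3 Theorem 2

We construct a family of graphons (Lemma 6), show that every canonical form varies substantially between neighbouring members (Lemmas 7 and 8), and conclude with a two-point argument. Put $\varepsilon=n^{-1/2}$.

For $z=z_1+iz_2$ with $|z|\le\frac14$, consider the density

$$p_z(u)=\tfrac12\big(1+z_1\sin\pi u+z_2\sin2\pi u\big),\qquad u\in[-1,1].$$

Let $f_z$ be its quantile function, and define $v_z(x,y)=\frac12+\frac14f_z(x)f_z(y)$.

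**Lemma 6 (The family).**

- *(i) $v_z\in\mathcal W(1,\frac16)$ and $\bar v_z=v_{-z}$.*
- *(ii) If $|z-z'|\le\varepsilon$, the laws of $n$-node graphs from $v_z$ and $v_{z'}$ are at total variation distance at most $\frac34$.*
- *(iii) Every graphon equivalent to $v_z$ equals $\frac12+\frac1{12}e\otimes e$ for a unit vector $e\in L_2[0,1]$ such that $e/\sqrt3$, viewed as a random variable, has density $p_z$.*
- *(iv) If $e,e'$ are such vectors for $z,z'$, then $\|e-e'\|\ge|z-z'|/9$. The corresponding graphons are at distance at least $\Delta/14$, where $\Delta\in[0,\pi/2]$ is the angle between the lines spanned by $e$ and $e'$.*

**Proof of Lemma 6.** (i) We have $\frac14\le p_z\le\frac34$, so $\frac43\le f_z'\le4$. Also $|f_z|\le1$ and $\|f_z\|^2=\frac13$. This gives both assumptions. The identity for the reversal follows from $p_{-z}(u)=p_z(-u)$.

(ii) The graph is generated from $n$ independent draws from $p_z$, by a mechanism that does not depend on $z$. The Kullback–Leibler divergence is therefore at most

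$$n\int(p_z-p_{z'})^2/p_{z'}\le n|z-z'|^2\le1.$$

Apply Pinsker's inequality.

(iii) Suppose that $w^S=v_z^T$, and put $w_0=4w-2$. Choose $y$ such that $f_z(Ty)\neq0$ and $w_0(Sx,Sy)=f_z(Tx)f_z(Ty)$ for almost every $x$. Then $h=w_0(\cdot,Sy)/f_z(Ty)$ satisfies $h\circ S=f_z\circ T$. Thus $h$ has density $p_z$, and $w_0=h\otimes h$ almost everywhere. Take $e=\sqrt3h$.

(iv) For $j=1,2$, we have $\int_0^1\sin(j\pi e(x)/\sqrt3)\,dx=z_j/2$. Hence $|z-z'|\le2\pi\sqrt{5/3}\,\|e-e'\|\le9\|e-e'\|$. The distance between the graphons is $\frac{\sqrt2}{12}\sin\Delta\ge\Delta/14$. □

**The grid.** Let $M\ge2$ be an integer with $M\varepsilon\le\frac1{12}$. Consider the square grid on $\{-2M,\dots,2M\}^2\subset\mathbb C$. To a grid point $\zeta$, attach the parameter

$$z(\zeta)=\pm\,\varepsilon|\zeta|\,e^{i\arg(\zeta)/2}.$$

By Lemma 6(i), the equivalence class of $v_{z(\zeta)}$ does not depend on the sign. A continuous branch of this map increases lengths by a factor at most $\varepsilon$. So adjacent grid points have parameters within $\varepsilon$ of each other, for suitable signs.

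Fix a canonical form and a value of the seed, outside a null set. By Lemma 6(iii), each grid point receives a line in $L_2[0,1]$. Each edge receives the angle $\Delta$ between the lines at its ends. Choose a unit vector on each line. Give an edge the sign $-1$ if its two vectors have negative inner product, and $+1$ otherwise.

Call a cycle *odd* if the product of its signs is $-1$. A cycle is odd exactly when it encloses an odd number of odd unit squares. If no inner product on a cycle vanishes, its parity does not depend on the chosen vectors. Let $\Gamma_j$ be the boundary of $[-j,j]^2$.

**Lemma 7 (Odd cycles).**

- *(i) The angles along an odd cycle sum to at least $\pi/2$.*
- *(ii) If $M/2\le j\le M$, then $\Gamma_j$ is odd or has an edge with $\Delta\ge M\varepsilon/18$.*

**Proof of Lemma 7.** (i) Suppose that the sum is less than $\pi/2$. Then no inner product vanishes. Choose the vectors successively so that all edges except the last have positive inner product. The vectors at the ends of the last edge then make an angle less than $\pi/2$. So the cycle is not odd.

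(ii) Follow a continuous branch once around $\Gamma_j$. This gives parameters $z^{(0)},\dots,z^{(J)}=-z^{(0)}$, with steps at most $\varepsilon$ and moduli at least $j\varepsilon$. On the corresponding lines, choose $e_l$ such that $e_l/\sqrt3$ has density $p_{z^{(l)}}$, with $e_J=-e_0$.

If $\langle e_l,e_{l+1}\rangle\le0$ for some $l$, apply Lemma 6(iv) to $e_l$ and $-e_{l+1}$. This gives

$$\Delta\ge\|e_l+e_{l+1}\|\ge|z^{(l)}+z^{(l+1)}|/9\ge(2j-1)\varepsilon/9\ge M\varepsilon/18.$$

Otherwise all these inner products are positive. Since $e_J=-e_0$, the cycle is then odd. □

**Lemma 8 (Energy).** *For $M$ larger than an absolute constant,*

$$\mathcal E:=\sum_{\rm edges}\Delta^2\ge c\min\{M^3\varepsilon^2,\ \log M\}.$$

**Proof of Lemma 8.** There are at least $M/2$ disjoint cycles $\Gamma_j$ with $M/2\le j\le M$. If at least $M/4$ of them have an edge with $\Delta\ge M\varepsilon/18$, then $\mathcal E\ge cM^3\varepsilon^2$. Otherwise, by Lemma 7(ii), at least $M/4$ of them are odd. We assume this from now on.

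Let $\mathcal F$ be the set of centres of odd unit squares, and put $q=|\mathcal F|\ge1$. By Lemma 7(i), every odd square has an edge with $\Delta\ge\pi/8$. Hence $\mathcal E\ge cq$. Put $J=\lfloor\frac12\log_{10}M\rfloor$. We are done if $q\ge J/2$, so assume $q<J/2$.

Distances below are in the maximum norm. Let $\mathcal N(s)$ be the least number of parts in a partition of $\mathcal F$ into sets of diameter at most $s$. This function is nonincreasing, with values in $\{1,\dots,q\}$. Hence $\mathcal N(s)=\mathcal N(10s)$ for at least $J/2$ of the scales $s\in\{10,10^2,\dots,10^J\}$.

Fix such a scale and an optimal partition. Distinct parts are more than $8s$ apart, since otherwise merging two of them would give $\mathcal N(10s)<\mathcal N(s)$. Each part has points on both sides of at most $s$ of the cycles $\Gamma_j$. Since $qs\le J\sqrt M/2<M/4$, some odd $\Gamma_j$ splits no part. It therefore encloses a part of odd cardinality.

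Take a point of this part. Consider the $s$ disjoint square cycles centred at that point, with half-sides $u+\frac12$ for the integers $2s\le u<3s$. They lie in the grid, because $3s\le M$. Each encloses this part and no other point of $\mathcal F$, so each is odd. Each has at most $24s$ edges. By Lemma 7(i) and the Cauchy–Schwarz inequality, together they contribute at least $(\pi/2)^2/24$ to $\mathcal E$.

All vertices of these cycles are at distance between $s$ and $3s$ from $\mathcal F$. Different scales therefore use disjoint edges. Summing over the scales gives $\mathcal E\ge cJ$. □

**Proof of Theorem 2.** Suppose that $|z-z'|\le\varepsilon$, and put $\ell(\omega)=\|v_z^\omega-v_{z'}^\omega\|$. Consider $n$-node graphs from the pair $(v_z,v_z)$ and from the pair $(v_z,v_{z'})$. Given $\omega$, the quantities to be estimated are $0$ and $\ell$. By Lemma 6(ii), the probability of $\hat d\ge\ell/2$ under the first pair and the probability of $\hat d<\ell/2$ under the second sum to at least $\frac14$. So the two conditional mean squared errors sum to at least $\ell^2/16$. Taking expectations,

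$$\text{risk}\ \ge\ \tfrac1{32}\,\mathbb E\|v_z^\omega-v_{z'}^\omega\|^2. \tag{8}$$

(a) Take $M=\lceil(n\log n)^{1/3}\rceil$, so that $M\varepsilon\le\frac1{12}$ for large $n$. Average (8) over the $O(M^2)$ edges of the grid. Lemmas 6(iv) and 8 give

$$\text{risk}\ \ge\ \frac{c\,\mathbb E\mathcal E}{M^2}\ \ge\ c\min\Big\{\frac Mn,\ \frac{\log M}{M^2}\Big\}\ \ge\ c\,\tau_n .$$

(b) Let $J=\lceil\sqrt n\rceil$ and $z^{(l)}=\frac14e^{i\pi l/J}$ for $0\le l\le J$. Consecutive points are within $\varepsilon$. The map $z\mapsto v_z$ is continuous. It is also injective, because $v_z$ determines the increasing function $f_z$. By compactness, $\|v_{z^{(l)}}-v_{-z^{(l+1)}}\|\ge c$ for all $l$ when $n$ is large.

An order-preserving form sends $v_{z^{(l)}}$ to $v_{s_lz^{(l)}}$ for a sign $s_l$. Since $z^{(J)}=-z^{(0)}$, we have $s_J=-s_0$ almost surely. Some consecutive signs therefore differ, and the corresponding representatives are at distance at least $c$. Averaging (8) over the $J$ consecutive pairs gives risk at least $c/J$.

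(c) Take $M=\lfloor\sqrt n/12\rfloor$. By Lemma 7, either $\Gamma_M$ has an edge with $\Delta\ge M\varepsilon/18\ge c$, or it encloses an odd unit square, which has an edge with $\Delta\ge\pi/8$. Without a seed, this edge is deterministic. Apply (8) to it. □

### A.4 Clustering and testing

**Proof of Corollary 1.** We follow the $K$-means argument of Lei and Rinaldo (2015). Let $c_i$ be the canonical form of the graphon generating $G_i$, and let $\hat c_i$ be the centre assigned to $G_i$. Put

$$Q=\frac1m\sum_i\|A(G_i)-c_i\|^2,$$

so that $\mathbb EQ\le C\tau_n$. Approximate optimality gives $\frac1m\sum_i\|\hat c_i-c_i\|^2\le2(1+\gamma)Q$. Call $i$ bad if $\|\hat c_i-c_i\|\ge\phi/2$. The fraction $f$ of bad indices is at most $8(1+\gamma)Q/\phi^2$.

If $f<\beta$, every true cluster contains a good index. Good indices from different true clusters have different centres, and there are only $K$ centres. So all good indices are correctly clustered, up to a permutation of labels. If $f\ge\beta$, the misclustered fraction is at most $1\le f/\beta$. In both cases it is at most $f/\beta$. Take expectations. □

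**Proof of Corollary 2.** The distance $\|w_1^\omega-w_2^\omega\|$ is zero under the null hypothesis and at least $\phi$ under the alternative. Either error requires $d(G_1,G_2)$ to deviate from it by at least $\phi/2$. Theorem 1 and Markov's inequality give the claim. □
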